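# Mathematical Programs with Equilibrium Constraints: Enhanced Fritz John Conditions at Critical Points of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Väth proved enhanced Fritz John conditions at the local minima of a mathematical program with equilibrium constraints (MPEC). We show that their theorem is the case $j=0$ of a result about all feasible points at which the strict lower level set of the objective fails to be locally $(j-1)$-connected. The case $j=1$ covers mountain pass points. For continuously differentiable data, and without a constraint qualification, every such point has enhanced Fritz John multipliers with the signs of C-stationarity, and at most $j$ complementarity pairs violate the signs of M-stationarity. Conversely, every point having Fritz John multipliers with these signs becomes a point of this kind after an arbitrarily small $C^1$-perturbation of the data. Under a quasinormality condition of index $j$, we obtain stationarity and an exact penalty result at these points and, under a compactness assumption, a deformation theorem for level sets.

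**Key Words:** Mathematical programs with equilibrium constraints, Fritz John conditions, M-stationarity, C-stationarity, Critical point theory, Exact penalization.

## 1 Introduction

This paper is about the *mathematical program with equilibrium (or complementarity) constraints*

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad G_i(x)\ge0,\ H_i(x)\ge0,\ G_i(x)H_i(x)=0\quad (i=1,\dots,q), \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^q$ are continuously differentiable.

Following Hestenes [8] and Bertsekas and Ozdaglar [5], Kanzow and Väth [12, Theorem 3.1] proved that each local minimum of (1) has Fritz John multipliers with two additional properties. They have the signs of M-stationarity, and they indicate how the constraints are violated along a sequence of points with smaller objective value. This led to new constraint qualifications (CQs) and to an exact penalty theorem.

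Later work extended these results to nonsmooth data and Banach spaces [16, 6], and showed that quasinormality already yields an error bound. Quasinormality has been weakened by using directions [3, 4] and, for standard nonlinear programs, by comparing the sizes of the violations [2, 1]. Harder [7] sharpened the signs of M-stationarity under the MPEC Guignard CQ. To our knowledge, all enhanced Fritz John theorems for (1) assume some form of minimality.

The global structure of an MPEC also depends on its saddle points, since these determine when the basins of different minima merge. Jongen, Rückmann and Shikhman [11] showed that the topology of the lower level sets changes only at C-stationary points. At a nondegenerate one, a cell is attached whose dimension is a quadratic index plus the number of complementarity pairs with two negative multipliers. Their theory assumes the MPEC linear independence CQ and twice differentiable data.

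Here we remove minimality from the theorem of Kanzow and Väth. We call a feasible point *$j$-critical* if the set of feasible points with smaller objective value is not locally $(j-1)$-connected there. The $0$-critical points are the local minima. Our results are as follows.

- Every $j$-critical point has enhanced Fritz John multipliers with the signs of C-stationarity and at most $j$ pairs of negative multipliers (Theorem 3.1). No CQ, nondegeneracy or isolatedness is assumed.
- These Fritz John conditions, without the sequence, characterize the points that become $j$-critical under arbitrarily small $C^1$-perturbations of the data (Theorem 5.1).
- Under quasinormality of index $j$, a $j$-critical point is stationary (Theorem 3.6) and remains $j$-critical for a nonsmooth penalty function (Theorem 4.2). Together with compactness, this CQ also gives a deformation theorem for level sets (Theorem 4.3).

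For $j=0$, Theorem 3.1 is exactly [12, Theorem 3.1]. The new content lies in the cases $j\ge1$, where there is no minimization property to which the penalty argument of [12] could be applied. Instead, we restore feasibility for a whole $j$-parameter family of points at once. Along such a family, one never needs to switch branches in more than $j$ complementarity pairs at the same time.

Bounding an index by the dimension of a family is a classical idea for smooth unconstrained functions, see Lazer and Solimini [14]. A related grading underlies the truncated microsupport of sheaves [13], which we do not use.

Section 2 collects definitions. Section 3 contains the Fritz John theorem and the corresponding CQs. Section 4 treats exact penalization and level sets. Section 5 discusses sharpness and the relation to known conditions, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $B_r(x)$ and $\bar B_r(x)$ are the open and closed balls. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, componentwise for vectors. The closed unit ball of $\mathbb R^l$ is $\mathbb D^l$, and its boundary is $\mathbb S^{l-1}$. Thus $\mathbb D^0$ is a point and $\mathbb S^{-1}=\emptyset$. Throughout, $j\ge0$ is an integer.

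## 2 Background Material

Let $X$ be the feasible set of (1). For $x^*\in X$ we use the index sets

$$
\begin{aligned}
I_g&:=\{i\mid g_i(x^*)=0\}, & I_{00}&:=\{i\mid G_i(x^*)=H_i(x^*)=0\},\\
I_{0+}&:=\{i\mid G_i(x^*)=0<H_i(x^*)\}, & I_{+0}&:=\{i\mid G_i(x^*)>0=H_i(x^*)\}.
\end{aligned}
$$

For a multiplier $\eta=(\lambda,\mu,\gamma,\nu)$, put

$$
\ell(x,\eta):=\lambda^Tg(x)+\mu^Th(x)-\gamma^TG(x)-\nu^TH(x).
$$

**Definition 2.1.** Let $x^*\in X$. The set $M_j(x^*)$ consists of all $\eta$ such that

(a) $\lambda\ge0$, $\lambda_i=0$ for $i\notin I_g$, $\gamma_i=0$ for $i\in I_{+0}$, and $\nu_i=0$ for $i\in I_{0+}$,

(b) $\gamma_i\nu_i\ge0$ for all $i\in I_{00}$,

(c) at most $j$ indices $i$ satisfy both $\gamma_i<0$ and $\nu_i<0$.

We call $x^*$ *$j$-stationary* if $\nabla f(x^*)+\nabla_x\ell(x^*,\eta)=0$ for some $\eta\in M_j(x^*)$.

Thus $0$-stationarity is M-stationarity. For $j\ge|I_{00}|$, one obtains C-stationarity [15]. The number in (c) is the biactive index of [11].

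**Definition 2.2.** Let $x^*\in X$ and $X_<:=\{x\in X\mid f(x)<f(x^*)\}$. We call $x^*$ *$j$-regular* if for every neighbourhood $U$ of $x^*$ there is a neighbourhood $V$ of $x^*$ such that, for $l=0,\dots,j$, every continuous map $\mathbb S^{l-1}\to X_<\cap V$ extends to a continuous map $\mathbb D^l\to X_<\cap U$. Otherwise, $x^*$ is *$j$-critical*.

We use the same terms for an unconstrained function, with $\mathbb R^n$ in place of $X$.

In topological language, $j$-regularity means that $X_<$ is locally $(j-1)$-connected at $x^*$. For $l=0$, the requirement is $X_<\cap U\neq\emptyset$. Hence the $0$-critical points are precisely the local minima, strict or not. A point is $1$-critical if it is a local minimum, or if arbitrarily near it there are two points of $X_<$ that cannot be joined in $X_<\cap U$ for some fixed $U$. The second alternative is a variant of Hofer's notion of a mountain pass point [9]. Every $j$-critical point is $(j+1)$-critical.

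Next we introduce a residual. For $\theta\in[0,1]^q$, define $\rho(x,\theta)\ge0$ by

$$
\rho(x,\theta)^2:=\|g(x)^+\|^2+\|h(x)\|^2+\|G(x)^-\|^2+\|H(x)^-\|^2+\sum_{i=1}^q\Big[\theta_i\big(G_i(x)^+\big)^2+(1-\theta_i)\big(H_i(x)^+\big)^2\Big],
$$

and let $\rho(x):=\min_{\theta\in[0,1]^q}\rho(x,\theta)$. This is the Euclidean distance of the constraint values at $x$ from the set of admissible values. In particular, $\rho$ is locally Lipschitz continuous and vanishes exactly on $X$. Outside $X$, the gradient $\nabla_x\rho(x,\theta)$ exists and is continuous in $(x,\theta)$. With $\Delta_i(x):=(G_i(x)^+)^2-(H_i(x)^+)^2$, we have

$$
\rho(x,\theta)^2-\rho(x)^2=\sum_{i=1}^q\big[\theta_i\Delta_i(x)^++(1-\theta_i)\Delta_i(x)^-\big]. \tag{2}
$$

Let $Q_j$ be the compact set of all $\theta\in[0,1]^q$ with at most $j$ coordinates in the open interval $(0,1)$. It is the $j$-skeleton of the cube. Finally, put

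$$
\Theta_j(x):=\{\theta\in Q_j\mid \rho(x,\theta)=\rho(x)\}.
$$

We need one fact from dimension theory. It follows from [10, Theorem VI 4], since subsets of $\mathbb R^j$ have dimension at most $j$.

**Theorem 2.3.** *Let $Z\subseteq\mathbb R^j$, let $A$ be closed in $Z$, and let $l\ge j$. Then every continuous map $A\to\mathbb S^l$ extends to a continuous map $Z\to\mathbb S^l$.*

## 3 A Fritz-John-type Result for Critical Points of MPECs

Our main result is the following.

**Theorem 3.1.** *Let $x^*$ be a $j$-critical point of (1). Then there are $\alpha\ge0$ and $\eta=(\lambda,\mu,\gamma,\nu)$ such that:*

*(i)* $\displaystyle \alpha\nabla f(x^*)+\sum_{i=1}^m\lambda_i\nabla g_i(x^*)+\sum_{i=1}^p\mu_i\nabla h_i(x^*)-\sum_{i=1}^q\gamma_i\nabla G_i(x^*)-\sum_{i=1}^q\nu_i\nabla H_i(x^*)=0.$

*(ii) $\eta\in M_j(x^*)$. In particular, all but at most $j$ indices $i\in I_{00}$ satisfy $\gamma_i\nu_i=0$ or $\gamma_i>0,\ \nu_i>0$.*

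*(iii) $(\alpha,\eta)\neq0$.*

*(iv) If $\eta\ne0$, there is a sequence $x^k\to x^*$ such that, for all $k$, we have $f(x^k)<f(x^*)$ and*

$$
\begin{aligned}
\lambda_i\neq0&\ \Rightarrow\ \lambda_ig_i(x^k)>0, &\qquad \mu_i\ne0&\ \Rightarrow\ \mu_ih_i(x^k)>0,\\
\gamma_i\ne0&\ \Rightarrow\ \gamma_iG_i(x^k)<0, &\qquad \nu_i\ne0&\ \Rightarrow\ \nu_iH_i(x^k)<0 .
\end{aligned}\tag{3}
$$

The proof uses three lemmas. The first one obtains multipliers from approximate stationarity of the residual.

**Lemma 3.2.** *Let $x^k\to x^*\in X$ with $x^k\notin X$. Let $\theta^k\in\Theta_j(x^k)$ and $t_k\in[0,1]$ satisfy*

$$
t_k\nabla f(x^k)+(1-t_k)\nabla_x\rho(x^k,\theta^k)\to0 .
$$

*Then, after passing to a subsequence, there is a pair $(\alpha,\eta)$ with $\alpha=\lim t_k$ that satisfies (i)–(iii), and (3) holds for all $k$.*

*Proof.* We have $\nabla_x\rho(x^k,\theta^k)=\nabla_x\ell(x^k,\eta^k)$, where

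$$
\lambda^k=\frac{g^+}{\rho},\qquad \mu^k=\frac h\rho,\qquad \gamma_i^k=\frac{G_i^--\theta_i^kG_i^+}{\rho},\qquad \nu_i^k=\frac{H_i^--(1-\theta_i^k)H_i^+}{\rho},
$$

and all functions are evaluated at $x^k$. By (2), $\theta_i^k=0$ if $G_i^+>H_i^+$, and $\theta_i^k=1$ if $G_i^+<H_i^+$. Consequently,

$$
\rho\cdot(\gamma_i^k,\nu_i^k)=\begin{cases}-\min\{G_i,H_i\}\,(\theta_i^k,1-\theta_i^k)&\text{if }G_i>0\text{ and }H_i>0,\\ (G_i^-,H_i^-)&\text{otherwise.}\end{cases}
$$

It follows that $\frac12\le\|\eta^k\|^2\le1$ and $\gamma_i^k\nu_i^k\ge0$. Moreover, $\gamma_i^k$ and $\nu_i^k$ can both be negative only if $0<\theta_i^k<1$, which happens for at most $j$ indices. The formulas also show that (3) holds with $\eta^k$ in place of $\eta$.

Pass to a subsequence along which $(t_k,(1-t_k)\eta^k)$ converges to some $(\alpha,\eta)$. The limit is nonzero and satisfies (i). For large $k$, each nonzero component of $\eta$ has the same sign as the corresponding component of $\eta^k$. This gives (3) after discarding finitely many terms. It also gives $\lambda\ge0$ and parts (b) and (c) of Definition 2.1.

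If $i\notin I_g$, then $\lambda_i^k=0$ for large $k$. If $i\in I_{+0}$, then $G_i(x^k)>H_i(x^k)^+$ for large $k$, so $\theta_i^k=0$ and $\gamma_i^k=0$. The case $i\in I_{0+}$ is symmetric. Hence $\eta\in M_j(x^*)$. □

The second lemma is where the number of parameters enters.

**Lemma 3.3.** *Let $Z\subseteq\mathbb R^j$, and let $\varphi:Z\to\mathbb R^n$ and $\varepsilon:Z\to(0,\infty)$ be continuous. Then there is a continuous map $\theta:Z\to Q_j$ with*

$$
\rho(\varphi(z),\theta(z))\le\rho(\varphi(z))+\varepsilon(z)\qquad\forall z\in Z .
$$

*Proof.* Put $\delta(z):=\varepsilon(z)^2/(q+1)$. Start with the continuous map $\theta:Z\to[0,1]^q$ for which $\theta_i(z)$ is the projection of $\frac12-\frac{\Delta_i(\varphi(z))}{2\delta(z)}$ onto $[0,1]$. It satisfies

$$
\theta_i(z)=0\ \text{ if }\ \Delta_i(\varphi(z))\ge\delta(z),\qquad \theta_i(z)=1\ \text{ if }\ \Delta_i(\varphi(z))\le-\delta(z). \tag{4}
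$$

Suppose that a continuous map $\theta$ satisfies (4) and takes values in $Q_l$, where $j<l\le q$. For each $l$-dimensional face $E$ of the cube, the relative boundary $\partial E$ is homeomorphic to $\mathbb S^{l-1}$. By Theorem 2.3, the restriction of $\theta$ to $\theta^{-1}(\partial E)$ extends to a continuous map $\theta^{-1}(E)\to\partial E$.

The finitely many closed sets $\theta^{-1}(E)$ cover $Z$. Different faces meet only in their boundaries, so the extensions agree on the overlaps and define a continuous map $Z\to Q_{l-1}$. A coordinate of $\theta(z)$ that was equal to $0$ or $1$ has not changed. Hence (4) still holds.

After finitely many steps, we have a continuous map into $Q_j$ satisfying (4). Each term of the sum in (2) is then at most $\delta(z)$. Therefore $\rho(\varphi(z),\theta(z))^2\le\rho(\varphi(z))^2+\varepsilon(z)^2$. □

The third lemma moves a $j$-parameter family into the feasible set. We need two versions. Version (A) does not involve $f$, whereas version (B) also ensures that $f$ does not increase.

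**Lemma 3.4.** *Let $W\subseteq\mathbb R^n$ be open, $\sigma\in(0,1]$ and $\kappa:=4/\sigma$. Consider one of the two settings*

$$
\begin{aligned}
&\text{(A)}\quad T:=\{0\}, && E(x):=\bar B_{\kappa\rho(x)}(x),\\
&\text{(B)}\quad T:=[0,1], && E(x):=\{y\in\bar B_{\kappa\rho(x)}(x)\mid f(y)\le f(x)\},
\end{aligned}
$$

*and assume that*

$$
\|t\nabla f(x)+(1-t)\nabla_x\rho(x,\theta)\|\ge\sigma\qquad\forall x\in W\setminus X,\ \theta\in\Theta_j(x),\ t\in T. \tag{5}
$$

*Let $P\subseteq\mathbb R^j$, and let $\varphi:P\to\mathbb R^n$ be continuous with $E(\varphi(z))\subseteq W$ whenever $\varphi(z)\notin X$. Then there is a continuous map $\psi:P\to X$ with $\psi(z)\in E(\varphi(z))$ for all $z\in P$. In particular, $\psi(z)=\varphi(z)$ whenever $\varphi(z)\in X$.*

*Proof.* We treat (B). For (A), omit all statements about $f$. Let $Y:=W\setminus X$, which is open.

*Step 1: A direction.* For $x\in Y$ and $\theta\in Q_j$, let $v(x,\theta)$ be the element of least norm of the segment $\{t\nabla f(x)+(1-t)\nabla_x\rho(x,\theta)\mid t\in T\}$. Put

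$$
d(x,\theta):=-\frac{v(x,\theta)}{\max\{\sigma,\|v(x,\theta)\|\}} .
$$

Then $d$ is continuous and $\|d\|\le1$. Every element $s$ of the segment satisfies $s^Tv\ge\|v\|^2$. Hence (5) yields

$$
\nabla_x\rho(x,\theta)^Td(x,\theta)\le-\sigma,\qquad \nabla f(x)^Td(x,\theta)\le-\sigma\qquad\forall x\in Y,\ \theta\in\Theta_j(x). \tag{6}
$$

*Step 2: A step size.* Call $\varepsilon>0$ *safe at* $x\in Y$ if $\bar B_\varepsilon(x)\subseteq Y$ and

$$
\nabla_x\rho(y,\theta)^Td(x,\theta)\le-\frac\sigma2,\qquad\nabla f(y)^Td(x,\theta)\le-\frac\sigma2
$$

for all $y\in\bar B_\varepsilon(x)$ and all $\theta\in Q_j$ with $\rho(x,\theta)\le\rho(x)+\varepsilon$. Any smaller positive number is then safe at $x$ too.

For each $\bar x\in Y$, some $\varepsilon>0$ is safe at all points near $\bar x$. Otherwise, one of the two inequalities would fail along sequences $x^k\to\bar x$, $y^k\to\bar x$ and $\theta^k\in Q_j$ with $\rho(x^k,\theta^k)-\rho(x^k)\to0$. An accumulation point of $\{\theta^k\}$ would belong to $\Theta_j(\bar x)$ and contradict (6).

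Averaging these local constants with a partition of unity gives a continuous function $\tau:Y\to(0,\infty)$ such that $\tau(x)$ is safe at $x$.

Now let $x\in Y$ and $\theta\in Q_j$ satisfy $\rho(x,\theta)\le\rho(x)+\sigma\tau(x)/4$, and put $x':=x+\tau(x)d(x,\theta)$. By the mean value theorem,

$$
\rho(x')\le\rho(x',\theta)\le\rho(x,\theta)-\frac{\sigma\tau(x)}2\le\rho(x)-\frac{\sigma\tau(x)}4 .
$$

Thus

$$
x'\in Y,\qquad\|x'-x\|\le\tau(x)\le\kappa\big(\rho(x)-\rho(x')\big),\qquad f(x')\le f(x). \tag{7}
$$

*Step 3: Iteration.* The set $Z:=\{z\in P\mid\varphi(z)\notin X\}$ is open in $P$, and $\varphi_0:=\varphi|_Z$ maps into $Y$. Given a continuous map $\varphi_k:Z\to Y$, apply Lemma 3.3 with $\varepsilon:=\frac\sigma4\,\tau\circ\varphi_k$ to obtain $\theta^k:Z\to Q_j$. Define

$$
\varphi_{k+1}(z):=\varphi_k(z)+\tau(\varphi_k(z))\,d(\varphi_k(z),\theta^k(z)).
$$

This is again a continuous map into $Y$. Summing (7) gives $\sum_k\tau(\varphi_k(z))<\infty$. It also shows that $\varphi_k(z)$ converges to a point $\psi(z)\in E(\varphi(z))\subseteq W$, with

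$$
\|\psi(z)-\varphi_k(z)\|\le\kappa\rho(\varphi_k(z))\qquad\forall k. \tag{8}
$$

Since $\tau$ is continuous and positive on $Y$, the limit cannot lie in $Y$. Hence $\psi(z)\in X$ and $\rho(\varphi_k(z))\to0$.

By (8) and the continuity of $\varphi_k$, we have for $z\in Z$ and every $k$

$$
\limsup_{z'\to z}\|\psi(z')-\psi(z)\|\le2\kappa\rho(\varphi_k(z)).
$$

So $\psi$ is continuous on $Z$. Put $\psi:=\varphi$ on $P\setminus Z$. Then $\|\psi-\varphi\|\le\kappa\,\rho\circ\varphi$ on all of $P$, which gives continuity at the points of $P\setminus Z$. □

*Proof of Theorem 3.1.* Assume that no pair $(\alpha,\eta)$ satisfies (i)–(iv). We show that $x^*$ is $j$-regular.

First, $\nabla f(x^*)\ne0$, because otherwise $(\alpha,\eta)=(1,0)$ would satisfy (i)–(iv). Next, there are $\delta>0$ and $\sigma\in(0,1]$ such that (5) holds with $T=[0,1]$ and

$$
W:=\{x\in B_\delta(x^*)\mid f(x)<f(x^*)\}.
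$$

Indeed, if this failed for $\delta=\sigma=1/k$ and every $k$, we would obtain sequences as in Lemma 3.2 with $f(x^k)<f(x^*)$. That lemma would then produce a pair satisfying (i)–(iv).

Decrease $\delta$ so that, on $B_\delta(x^*)$, the residual $\rho$ has a Lipschitz constant $L$ and $\|\nabla f(x)-\nabla f(x^*)\|\le\frac14\|\nabla f(x^*)\|$. Put $\kappa:=4/\sigma$ and $C:=3(1+\kappa L)$. For $0<r<\delta/C$, define

$$
\hat x:=x^*-3r\,\frac{\nabla f(x^*)}{\|\nabla f(x^*)\|}.
$$

For $x\in B_r(x^*)$ and $y\in B_\delta(x^*)$, we have $\|\hat x-x\|\le4r$ and

$$
\nabla f(y)^T(\hat x-x)\le(-3r+r+r)\|\nabla f(x^*)\|<0 .
$$

So $f$ decreases strictly along the segment from any $x\in B_r(x^*)$ to $\hat x$. In particular, $f(\hat x)<f(x^*)$.

Let $0\le l\le j$, and let $\chi:\mathbb S^{l-1}\to X_<\cap B_r(x^*)$ be continuous. Extend it to $\mathbb D^l$ by

$$
\varphi(tz):=(1-t)\hat x+t\chi(z)\qquad(z\in\mathbb S^{l-1},\ t\in[0,1]).
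$$

For $l=0$, let $\varphi:=\hat x$. Then $\varphi$ maps into $\bar B_{3r}(x^*)$, and $f\circ\varphi<f(x^*)$. Since $\rho\circ\varphi\le3Lr$, the sets $E(\varphi(z))$ of setting (B) are contained in $W\cap\bar B_{Cr}(x^*)$.

Lemma 3.4 now provides a continuous map $\psi:\mathbb D^l\to X_<\cap\bar B_{Cr}(x^*)$ that agrees with $\chi$ on $\mathbb S^{l-1}$. Given $U$, choose $r$ with $\bar B_{Cr}(x^*)\subseteq U$ and take $V:=B_r(x^*)$. This shows that $x^*$ is $j$-regular, a contradiction. □

The proof gives slightly more than stated. If no multipliers exist, then small spheres in $X_<\cap B_r(x^*)$ of dimension less than $j$ can be filled within distance $Cr$ of $x^*$, with $C$ independent of $r$.

Theorem 3.1 suggests grading the CQs of [12] by the index.

**Definition 3.5.** A point $x^*\in X$ satisfies

(a) *generalized MFCQ of index $j$* if there is no nonzero $\eta\in M_j(x^*)$ with $\nabla_x\ell(x^*,\eta)=0$,

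(b) *quasinormality of index $j$* if there is no such $\eta$ for which, in addition, (3) holds along some sequence $x^k\to x^*$.

Clearly, (a) implies (b). For $j=0$, these are MPEC generalized MFCQ and MPEC generalized quasinormality from [12]. Both conditions become stronger as $j$ grows, and they do not depend on $j$ once $j\ge q$.

**Theorem 3.6.** *Every $j$-critical point of (1) that satisfies quasinormality of index $j$ is $j$-stationary.*

*Proof.* Take $(\alpha,\eta)$ from Theorem 3.1. If $\alpha=0$, then $\eta\neq0$, and (i), (ii) and (iv) contradict the CQ. Hence we may divide by $\alpha$. □

## 4 Exact Penalization and Level Sets

Consider the penalty function

$$
P_\beta(x):=f(x)+\beta\rho(x),\qquad\beta>0 .
$$

Exactness at a local minimum means that a $0$-critical point of (1) is $0$-critical for $P_\beta$ when $\beta$ is large. We extend this to every $j$. As in [12], the main step is an error bound, which must now hold continuously along families.

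**Lemma 4.1.** *Let quasinormality of index $j$ hold at $x^*\in X$. Then there are $\delta,\kappa>0$ with the following property. For every $P\subseteq\mathbb R^j$ and every continuous $\varphi:P\to B_\delta(x^*)$, there is a continuous $\psi:P\to X$ with*

$$
\|\psi(z)-\varphi(z)\|\le\kappa\rho(\varphi(z))\qquad\forall z\in P .
$$

*Proof.* Condition (5) holds with $T=\{0\}$ on some ball $W=B_{\delta_0}(x^*)$ and for some $\sigma\in(0,1]$. Otherwise, Lemma 3.2 with $t_k=0$ would contradict the CQ. Let $L$ be a Lipschitz constant of $\rho$ on $W$. Apply Lemma 3.4 (A) with $\kappa=4/\sigma$ and $\delta:=\delta_0/(1+\kappa L)$. □

**Theorem 4.2.** *Let $x^*$ be a $j$-critical point of (1) that satisfies quasinormality of index $j$, where $f$ need only be Lipschitz continuous near $x^*$. Then $x^*$ is a $j$-critical point of the unconstrained function $P_\beta$ for all sufficiently large $\beta$.*

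*Proof.* Take $\delta$ and $\kappa$ from Lemma 4.1. Let $L$ be a common Lipschitz constant of $f$ and $\rho$ on a neighbourhood $U_0$ of $x^*$. Let $\beta\ge\kappa L$, and suppose that $x^*$ is $j$-regular for $P_\beta$.

Given a neighbourhood $U$ of $x^*$, choose $r\in(0,\delta]$ with $B_{(1+\kappa L)r}(x^*)\subseteq U\cap U_0$. Let $V$ be the neighbourhood that Definition 2.2, applied to $P_\beta$, assigns to $B_r(x^*)$.

Since $P_\beta=f$ on $X$, every continuous map $\chi:\mathbb S^{l-1}\to X_<\cap V$ with $l\le j$ has a continuous extension $\varphi:\mathbb D^l\to B_r(x^*)$ with $P_\beta\circ\varphi<f(x^*)$. The map $\psi$ from Lemma 4.1 also extends $\chi$. It takes values in $X\cap U\cap U_0$, and

$$
f(\psi(z))\le f(\varphi(z))+\kappa L\rho(\varphi(z))\le P_\beta(\varphi(z))<f(x^*).
$$

Thus $x^*$ is $j$-regular for (1), a contradiction. □

The proof works for any penalty term that vanishes on $X$ and dominates a positive multiple of $\rho$. In particular, it covers both penalty functions in [12]. For $j=0$, Lemma 4.1 and Theorem 4.2 reduce to known results [16, 6].

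We now return to continuously differentiable $f$ and consider the level sets $X^a:=\{x\in X\mid f(x)\le a\}$.

**Theorem 4.3.** *Let $a<b$, and let $K:=\{x\in X\mid a\le f(x)\le b\}$ be compact. Assume that every point of $K$ satisfies quasinormality of index $j$ and that no point of $K$ is $j$-stationary.*

*(a) If $X^b$ is nonempty, then so is $X^a$. For $0\le l<j$, the inclusion induces bijections $\pi_l(X^a)\to\pi_l(X^b)$ of the homotopy sets, for all base points in $X^a$.*

*(b) If $j\ge q$, then $X^a$ is a strong deformation retract of $X^b$.*

*Proof.* We may assume $K\ne\emptyset$. The gradient $\nabla f$ does not vanish on $K$, since a zero would be $j$-stationary. We claim that there are $\varepsilon>0$ and $\sigma\in(0,1]$ such that $\|\nabla f\|\ge\sigma$ on $K$ and (5) holds with $T=[0,1]$ on

$$
W:=\{x\mid\operatorname{dist}(x,K)<\varepsilon\}.
$$

If not, compactness and Lemma 3.2 give a pair $(\alpha,\eta)$ at a point of $K$. This point is $j$-stationary if $\alpha>0$, and it violates the CQ if $\alpha=0$.

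Let $\kappa:=4/\sigma$, and let $L$ be a Lipschitz constant of $\rho$ on $W$. Choose $0<s_0<\varepsilon/(1+\kappa L)$ such that $\|\nabla f(y)-\nabla f(x)\|\le\sigma/2$ whenever $x\in K$ and $\|y-x\|\le s_0$. We prove the following statement.

(∗) *Let $P\subseteq\mathbb R^j$, and let $\varphi:P\to X^b$ and $\omega:P\to[a,b]$ be continuous. Then there is a continuous $\psi:P\to X^b$ such that $f\circ\psi\le\omega$, and $\psi(z)=\varphi(z)$ whenever $f(\varphi(z))\le\omega(z)$.*

Put $e:=(f\circ\varphi-\omega)^+$ and $s:=\min\{s_0,2e/\sigma\}$. If $e(z)>0$, then $\varphi(z)\in K$, and we set

$$
\tilde\varphi(z):=\varphi(z)-s(z)\frac{\nabla f(\varphi(z))}{\|\nabla f(\varphi(z))\|}.
$$

Elsewhere, let $\tilde\varphi(z):=\varphi(z)$. The map $\tilde\varphi$ is continuous, and

$$
f\circ\tilde\varphi\le f\circ\varphi-\sigma s/2,\qquad \rho\circ\tilde\varphi\le Ls .
$$

By the choice of $s_0$, Lemma 3.4 (B) applies to $\tilde\varphi$. It yields a continuous map $\varphi_1:P\to X^b$ that agrees with $\varphi$ where $e=0$ and satisfies

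$$
(f\circ\varphi_1-\omega)^+\le(e-\sigma s_0/2)^+ .
$$

Since $e\le b-a$, finitely many repetitions prove (∗).

For (a), nonemptiness follows by taking a single point for $P$ and $\omega\equiv a$. Now let $l<j$ and $P:=\mathbb D^l\times[0,1]$. Given a continuous map $\chi:\mathbb D^l\to X^b$, apply (∗) to $\varphi(z,t):=\chi(z)$ and $\omega(z,t):=b+t(a-b)$. This deforms $\chi$ into $X^a$ while fixing all points already in $X^a$, which proves surjectivity. For injectivity, apply (∗) with $\omega\equiv a$ to a homotopy in $X^b$ between two maps into $X^a$.

For (b), the assumptions do not depend on $j\ge q$, so we may take $j\ge n+1$. Apply (∗) to $P:=X^b\times[0,1]$, $\varphi(x,t):=x$ and $\omega(x,t):=b+t(a-b)$. □

Part (b) is the deformation theorem of [11], with quasinormality in place of linear independence and with $C^1$ data. Part (a) gives a mountain pass theorem.

**Corollary 4.4.** *Let $X^b$ be compact, and let quasinormality of index $1$ hold at all of its points. Suppose that two distinct strict local minima $x^1,x^2$ are joined by a path in $X^b$. Then there is a $1$-stationary point $x^*$ with $\max\{f(x^1),f(x^2)\}<f(x^*)\le b$.*

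*Proof.* Let $f(x^1)\ge f(x^2)$. Choose $0<r<\|x^1-x^2\|$ such that $f>f(x^1)$ on the compact set $X\cap\partial B_r(x^1)$. The path meets this set, so the minimum $c$ of $f$ on it satisfies $f(x^1)<c\le b$. For $a\in(f(x^1),c)$, the points $x^1$ and $x^2$ lie in different path components of $X^a$. Now apply Theorem 4.3 (a) with $j=1$. □

## 5 Relations between Old and New Conditions

We first show that (i)–(iii) cannot be replaced by a stronger necessary condition that is closed under $C^1$-convergence of the data.

**Theorem 5.1.** *For $x^*\in X$, the following statements are equivalent.*

*(a) Some pair $(\alpha,\eta)$ with $\alpha\ge0$ satisfies (i)–(iii) of Theorem 3.1.*

*(b) For every $\varepsilon>0$, there is an MPEC of the form (1) that has $x^*$ as a $j$-critical point and whose functions and gradients differ from the given ones by at most $\varepsilon$ on $B_1(x^*)$.*

*Proof.* Assume (b). Apply Theorem 3.1 for $\varepsilon=1/k$, normalize the multipliers, and pass to a convergent subsequence. Functions that are nonzero at $x^*$ remain so for large $k$. Pairs that are negative in the limit are negative for large $k$. Hence the limit satisfies (i)–(iii).

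Assume (a). It suffices to change the values and gradients at $x^*$ by arbitrarily small amounts so that $x^*$ is $j$-critical for the linearized problem. Indeed, such changes are achieved by adding small affine functions. Afterwards, a function $u$ with linearization $\bar u$ at $x^*$ can be replaced by

$$
u(x)+\zeta\big((x-x^*)/r\big)\big(\bar u(x)-u(x)\big),
$$

where $\zeta$ is smooth, has compact support, and equals $1$ near $0$. This function equals $\bar u$ near $x^*$, and it converges to $u$ in $C^1$ as $r\downarrow0$. So we may assume that all data are affine.

If $\alpha=0$, some constraint gradient has a coefficient $c\neq0$ in (i). Subtracting $(\varepsilon'/c)\nabla f$ from this gradient makes (i) valid with $\alpha=\varepsilon'$, for any small $\varepsilon'>0$. After scaling, we may therefore assume $\alpha=1$.

Call $g_i$ $(i\in I_g)$ and $G_i,H_i$ $(i\in I_{00})$ the *signed functions*. Call $h_i$, $G_i$ $(i\in I_{0+})$ and $H_i$ $(i\in I_{+0})$ the *equations*. We repeat the following two operations, updating the index sets each time.

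1. If a signed function has multiplier zero, add a small constant that makes it inactive and keeps $x^*$ feasible. If it belongs to a complementarity pair, its partner becomes an equation.
2. Suppose that all signed functions have nonzero multipliers, but their gradients are linearly dependent modulo the span of the gradients of the equations. Add to $\eta$ a multiple of such a dependence relation. Choose the multiple of least absolute value for which the multiplier of some signed function vanishes.

Both operations preserve (i) and (ii), since no multiplier of a signed function takes the opposite sign. The first operation reduces the number of signed functions, and the second is always followed by the first. Hence the process stops. At that point, all signed functions have nonzero multipliers, and their gradients are linearly independent modulo the gradients of the equations.

Let $N:=\{i\in I_{00}\mid\gamma_i<0,\ \nu_i<0\}$ and $l:=|N|\le j$. For $i\in I_{00}\setminus N$, both multipliers are positive. For feasible $x$ near $x^*$, the equations vanish, and (i) gives

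$$
f(x)-f(x^*)=-\sum_{i\in I_g}\lambda_ig_i(x)+\sum_{i\in I_{00}}\big(\gamma_iG_i(x)+\nu_iH_i(x)\big). \tag{9}
$$

If $l=0$, then $x^*$ is a local minimum and hence $j$-critical.

Let $l\ge1$. By (9), the map $\Gamma(x):=(G_i(x)-H_i(x))_{i\in N}$ does not vanish on $X_<$ near $x^*$. By linear independence, there is a continuous map $t\mapsto x(t)$ on $\mathbb R^N$ with $x(0)=x^*$ such that $G_i(x(t))=t_i^+$ and $H_i(x(t))=t_i^-$ for $i\in N$, while all other signed functions and all equations vanish at $x(t)$.

For small $t\neq0$, we have $x(t)\in X_<$ and $\Gamma(x(t))=t$. The sphere $\|t\|=r$ cannot be filled in $\mathbb R^N\setminus\{0\}$. Hence its image under $x(\cdot)$ cannot be filled in $X_<$ near $x^*$. So $x^*$ is $l$-critical, and therefore $j$-critical. □

The next result shows that two standard assumptions imply our CQ for all indices.

**Lemma 5.2.** *Quasinormality of every index holds at $x^*\in X$ if MPEC-MFCQ holds at $x^*$, or if all $g_i$ are concave and $h,G,H$ are affine.*

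*Proof.* In its dual form [12, Remark 2.5], MPEC-MFCQ says that no nonzero $\eta$ satisfies $\nabla_x\ell(x^*,\eta)=0$ and part (a) of Definition 2.1. This implies generalized MFCQ of every index.

In the second case, let $\eta\in M_j(x^*)$ be nonzero with $\nabla_x\ell(x^*,\eta)=0$. The concave function $\ell(\cdot,\eta)$ has value and gradient zero at $x^*$, so it is nonpositive. But (3) would give $\ell(x^k,\eta)>0$. □

In general, however, the index in our assumptions cannot be lowered.

**Example 5.3.** Let $j\ge1$, and consider

$$
\min_{(s,u,v)\in\mathbb R\times\mathbb R^j\times\mathbb R^j} s\quad\text{s.t.}\quad s^2-\sum_{i=1}^j(u_i+v_i)\le0,\qquad u_i\ge0,\ v_i\ge0,\ u_iv_i=0\quad(i=1,\dots,j)
$$

at the origin. On $X_<$, we have $s<0$ and hence $u-v\ne0$. For $0<r\le1$, the points $(-r,t^+,t^-)$ with $\|t\|=r$ form a sphere in $X_<$. It cannot be filled in $X_<$, because $u-v=t$ on it. Thus the origin is $j$-critical.

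Equation (i) reads $\alpha=0$ and $\gamma_i=\nu_i=-\lambda$ for all $i$. Every nonzero multiplier therefore has exactly $j$ negative pairs, so the bound in Theorem 3.1 is attained. Generalized MFCQ of index $j-1$ holds, but there is no multiplier with $\alpha>0$.

The conclusion of Theorem 4.2 also fails. Fix $\beta>0$ and a small $r<1/(2\beta)$. Then $P_\beta$ is increasing in $s$ on $[-r,r]$, and $P_\beta(-r,u,v)<0$ for all $(u,v)$ in a small ball around $0$. A sphere in $\{P_\beta<0\}$ close to the origin can thus be moved to $s=-r$ and contracted there. So the origin is $j$-regular for every $P_\beta$.

In particular, for $j=1$, none of the three generalized CQs of [12] ensures stationarity or exactness at a mountain pass point. ◇

At local minima satisfying the MPEC Guignard CQ, Harder [7] showed that one of the two negative half-axes in the M-stationarity rule can be discarded. For instance, one can require $\nu_i\ge0$ for all $i\in I_{00}$. At $j$-critical points, one cannot require this for all but $j$ pairs, even if the data are linear.

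**Example 5.4.** Consider

$$
\min\ -s-v_1-v_2\quad\text{s.t.}\quad s-u_i\le0,\qquad u_i\ge0,\ v_i\ge0,\ u_iv_i=0\quad(i=1,2)
$$

at the origin, with $G_i=u_i$ and $H_i=v_i$. The set $X_<$ is the disjoint union of its two relatively open subsets on which $\min\{u_1,u_2\}>0$ and $v_1+v_2>0$, respectively. Both accumulate at the origin, so the origin is $1$-critical.

Equation (i) gives $\lambda_1+\lambda_2=\alpha$, $\gamma_i=-\lambda_i$ and $\nu_1=\nu_2=-\alpha$. Hence both $\nu_1$ and $\nu_2$ are negative for every nonzero multiplier. Those in $M_1(0)$ have the pairs $(0,-\alpha)$ and $(-\alpha,-\alpha)$. Exchanging $G$ and $H$ shows that the other half-axis is needed as well. ◇

For a $j$-critical point $x^*$, our results can be summarized as follows.

$$
\begin{array}{ccc}
\text{MPEC-MFCQ} & & \\
\Downarrow & & \\
\text{generalized MFCQ of index } j & & g\text{ concave},\ h,G,H\text{ affine}\\
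\Downarrow & & \Downarrow\\
\text{quasinormality of index } j & \Longleftarrow & \text{quasinormality of every index}\\
\Downarrow & & \\
x^*\text{ is } j\text{-stationary, and } j\text{-critical for } P_\beta\ (\beta\text{ large}) & &
\end{array}
$$

## 6 Final Remarks

The enhanced Fritz John conditions for MPECs do not depend on minimality. They hold, without a CQ, wherever the strict lower level set fails to be locally $(j-1)$-connected, and then at most $j$ complementarity pairs have two negative multipliers. M-stationarity and C-stationarity are the two ends of the resulting scale.

Our results use first derivatives only. For twice differentiable data, the nondegenerate case in [11] suggests that the number of negative pairs plus a suitable quadratic index of the Lagrangian should also be at most $j$. We have not proved such a bound.
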